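# How to Order the Arms Selected by Follow-the-Perturbed-Leader in Combinatorial Semi-Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks in what order the $m$ base-arms selected by Follow-the-Perturbed-Leader (FTPL) should be listed. Chen and Honda (2025) and Chen et al. (2026) proved that, with Pareto or Fréchet perturbations of shape $\alpha>1$, the selected set has regret $O(\sqrt{mdT})$. We consider the regret of the first $k$ listed arms against the best $k$ arms. Listing the arms by perturbed score is suboptimal by a factor of order at least $(m/k)^{1/\alpha}$ when $d/m\ge\log m$. We give a rule that only permutes the selected arms and achieves $O\big(k\sqrt{T(d/m+\log(m/k))}\big)$ adversarial regret for all $k\le m$ at once. This is minimax optimal for each $k\le d/2$, with no logarithmic loss. In the stochastic setting, the same rule has bounded regret at every $k<m$ for which the best $k$-set is unique.

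## 1 Introduction

In the size-invariant semi-bandit problem, a learner selects $m$ out of $d$ base-arms in each of $T$ rounds, observes their losses and pays their sum. For $m\le d/2$ the minimax regret is $\Theta(\sqrt{mdT})$ (Audibert et al., 2014). FTPL perturbs the estimated cumulative losses and selects the $m$ arms with the best scores. Following work on multi-armed bandits (Honda et al., 2023; Lee et al., 2024), Chen and Honda (2025) showed that Pareto perturbations attain the minimax rate. Chen et al. (2026) added Fréchet perturbations and logarithmic stochastic regret, and Chen and Honda (2026) extended these guarantees to matroids.

These results concern the selected set. However, FTPL also ranks the arms, and the analysis of Chen and Honda (2025) is built on the probability that an arm takes a given rank. In recommendation and advertising, the selected items are displayed as a list whose head matters most. It is therefore natural to ask:

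> Can the arms selected by FTPL be listed so that, for every $k\le m$, the first $k$ of them are an optimal choice of $k$ arms?

The two obvious orders fail. The score order gives the top positions to the arms with the largest perturbations, whatever their losses. A uniform shuffle never settles on the best arm and has linear regret at $k=1$. It is also unclear that any order works, since FTPL allocates its observations for the sake of $k=m$ alone.

**Contributions of This Paper.** We answer the question affirmatively, without changing the selection rule, the loss estimator or the learning rate. A single reordering rule is minimax optimal at all depths $k\le m\wedge d/2$ simultaneously (Theorems 2 and 5). In the stochastic setting with distinct means, its regret is bounded at every depth $k<m$, for every shape $\alpha>1$ (Theorem 3). The growing cost of exploration is thus confined to the last position. In general, the score order has neither property (Theorem 4).

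### 1.1 Related Work

**Ranking and limited advice.** Our feedback model is online ranking with top-$m$ feedback (Chaudhuri and Tewari, 2017). For one fixed depth, Zhang and Tewari (2023) showed that the minimax regret grows as $\sqrt T$.

Depth $k=1$ alone is prediction with limited advice, where Seldin et al. (2014) proved the bounds $O(\sqrt{(d/m)T\log d})$ and $\Omega(\sqrt{dT/m})$. Partitioning the arms into groups of size $m$ and applying Eldowa et al. (2023) replaces $\log d$ by $1+\log m$. Theorem 2 makes this logarithm additive while serving all other depths.

**Bounded stochastic regret.** Bounded stochastic regret is compatible with adversarial guarantees when exploratory observations are free (Thune and Seldin, 2018; Rouyer and Seldin, 2020; Kim et al., 2025). Here every observed arm is charged at depth $m$. Exploring in the last position appears in purely stochastic ranking (Combes et al., 2015; Lagrée et al., 2016).

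**Techniques.** We use the be-the-leader argument (Kalai and Vempala, 2005), and we sample lists from doubly stochastic matrices as in Helmbold and Warmuth (2009) and Kale et al. (2010). Our mixture of a heavy-tailed and a light-tailed term is in the spirit of hybrid regularizers (Zimmert et al., 2019). Section 5 uses self-bounding (Zimmert and Seldin, 2021). Lemma 8 is known up to constants (Chen and Honda, 2025, 2026), and we include a short proof for completeness.

## 2 Problem Setup

At round $t$, the environment chooses $\ell_t\in[0,1]^d$. The learner lists $m$ distinct arms $\pi_t(1),\dots,\pi_t(m)$ and observes their losses. The pseudo-regret at depth $k\in[m]$ is

$$\mathcal R_k(T)=\mathbb E\Big[\sum_{t=1}^T\sum_{\theta=1}^k\ell_{t,\pi_t(\theta)}\Big]-\min_{|S|=k}\mathbb E\Big[\sum_{t=1}^T\sum_{i\in S}\ell_{t,i}\Big].$$

In particular, $\mathcal R_m$ is the usual semi-bandit regret. In the adversarial setting, $\ell_t$ may depend on earlier lists and losses. In the stochastic setting, the $\ell_t$ are i.i.d., and we label the arms so that their means satisfy $\mu_1\le\dots\le\mu_d$.

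### 2.1 Follow-the-Perturbed-Leader

Fix $\alpha>1$ and $c>0$. The perturbations $r_{t,i}$ are i.i.d. with density $f$ and distribution function

$$F(x)=e^{-x^{-\alpha}}\ \ (x>0,\text{ Fréchet})\qquad\text{or}\qquad F(x)=1-x^{-\alpha}\ \ (x\ge1,\text{ Pareto}).$$

We use the learning rate of Chen et al. (2026),

$$\eta_t=\eta_1/\sqrt t,\qquad \eta_1=c\,(d/m)^{1/\alpha-1/2}.$$

Let $\hat L_t=\sum_{s<t}\hat\ell_s$ and $\lambda_t=\eta_t\hat L_t$. FTPL selects the set $A_t$ of the $m$ arms with the largest scores $r_{t,i}-\lambda_{t,i}$. We write $w_{t,i}=\mathbb P[i\in A_t\mid\hat L_t]$.

### 2.2 Geometric Resampling

The loss estimate is $\hat\ell_{t,i}=\mathbb 1[i\in A_t]\,\ell_{t,i}C_{t,i}M_{t,i}$. Here $C_{t,i}\ge1$ is determined by $\hat L_t$, and $M_{t,i}$ is a freshly drawn geometric variable with success probability $C_{t,i}w_{t,i}$. This covers geometric resampling (Neu and Bartók, 2016) and its conditional version (Chen and Honda, 2025).

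A geometric variable with parameter $p$ has $n$-th moment at most $n!/p^n$. Writing $\mathbb E_t$ for expectation given the past and $\ell_t$, we therefore have

$$\mathbb E_t[\hat\ell_{t,i}]=\ell_{t,i},\qquad \mathbb E_t[\hat\ell_{t,i}^{\,n}]\le n!\,w_{t,i}^{1-n}.\tag{1}$$

### 2.3 Reordering the Selected Arms

To fill the first $k$ positions, we lower a level $z$. An arm whose score exceeds $z$ receives a flat share $1\wedge 2k/m$, however large its score is. It receives more only if it exceeds $z$ even without its perturbation.

Formally, let $b=12\eta_1$. Take $\lambda\in\mathbb R^d$, $r\in(0,\infty)^d$ and $\mathcal B\subset[d]$ with $|\mathcal B|\ge m$, and write $x_i=r_i-\lambda_i$. For $i\in\mathcal B$, $z\in\mathbb R$ and $\xi\in[0,1]$, define

$$h_i(z,\xi)=\begin{cases}0,&x_i<z,\\ \xi,&x_i=z,\\ \exp\big((-\lambda_i-z)_+^2/b^2\big),&x_i>z.\end{cases}$$

Order the points $(z,\xi)$ by decreasing $z$, and then by increasing $\xi$. Since $-\lambda_i<x_i$, the vector $h$ moves continuously and monotonically from $0$ to infinity in every coordinate. Hence there is a point at which the shares

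$$p^{(k)}_i(\lambda,r;\mathcal B)=1\wedge\frac{2k}{m}h_i(z,\xi),\qquad i\in\mathcal B,\tag{2}$$

sum to $k$. By monotonicity, all such points give the same vector. We call the $z$ of such a point a *level*, and we set $p^{(k)}_i=0$ for $i\notin\mathcal B$.

**Algorithm 1 (Reordering at round $t$).**

1. Truncate the perturbations: $\tilde r_{t,i}=r_{t,i}\wedge\bar r_t$, where $\bar r_t=(dt/m)^{1/(2\alpha)}$.
2. Compute $p^{(k)}=p^{(k)}(\lambda_t,\tilde r_t;A_t)$ for $k\in[m]$, and set $p^{(0)}=0$.
3. Draw an ordering of $A_t$ that puts arm $i$ in position $\theta$ with probability $p^{(\theta)}_i-p^{(\theta-1)}_i$.

Throughout the paper we write

$$\kappa=1\wedge\frac{2k}{m},\qquad \Lambda=\log\frac1\kappa .$$

**Lemma 1.**

(a) $p^{(1)}\le\dots\le p^{(m)}$ coordinatewise.

(b) If the scores are distinct and $A$ is the set of the $m$ best arms, then $p^{(k)}(\lambda,r;[d])=p^{(k)}(\lambda,r;A)$.

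(c) Suppose that lowering one coordinate of $r$ to a positive value changes $p^{(k)}$ from $p$ to $\tilde p$. Then $\sum_j(\tilde p_j-p_j)_+\le\kappa$.

The proof is in Section 6. Since $p^{(m)}$ is the indicator of $A_t$, part (a) shows that the matrix in Step 3 is doubly stochastic. The ordering therefore exists by the Birkhoff–von Neumann theorem, and its first $k$ positions contain arm $i$ with probability $p_i^{(k)}$.

The rule needs $m$ monotone one-dimensional equations and one decomposition of an $m\times m$ matrix. It involves only the selected arms and uses no further resampling.

## 3 Regret Bounds

### 3.1 Main Results

**Theorem 2.** In the adversarial setting, FTPL with Algorithm 1 satisfies, for all $T$ and all $k\in[m]$,

$$\mathcal R_k(T)\le C\kappa\sqrt{mdT}+24k\sqrt{T\Lambda},\qquad C=2+\frac{\alpha}{\alpha-1}\Big(\frac1c+4(\alpha+1)12^{1/\alpha}c\Big).$$

The order of this bound is $O\big(k\sqrt{T(d/m+\log(m/k))}\big)$.

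**Theorem 3.** In the stochastic setting, let $k<m$ and $\Delta=\mu_{k+1}-\mu_k>0$. For FTPL with Algorithm 1, $\sup_T\mathcal R_k(T)$ is at most a finite constant depending only on $d,m,\alpha,c$ and $\Delta$.

We do not optimize this constant. Reordering does not affect $\mathcal R_m$, which is $O(\log T)$ when $\alpha=2$ and $\mu_m<\mu_{m+1}$ (Chen et al., 2026).

**Theorem 4.** Suppose instead that FTPL lists its arms by decreasing score.

(a) For $k\le m\wedge d/2$, there are deterministic loss sequences, one for each $T$, such that

$$\liminf_{T\to\infty}\frac{\mathcal R_k(T)}{\sqrt T}\ge c'\Big(\frac mk\Big)^{1/\alpha}k\sqrt{\frac dm},$$

where $c'>0$ depends only on $\alpha$ and $c$.

(b) If $\alpha\le2$, then $\mathcal R_k(T)=\Omega(\log T)$ on every stochastic instance with $\mu_k<\mu_{k+1}$.

For $\alpha=2$, the arm with the best score thus has regret $\Omega(\sqrt{dT})$, as if only one loss per round had been observed.

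**Theorem 5.** Let $k\le m\wedge d/2$ and $T\ge d/m+\log_2d$. For every policy there is an oblivious adversary such that $\mathcal R_k(T)\ge c_0k\sqrt{T(d/m+\log(m/k))}$, where $c_0>0$ is universal.

Hence a policy designed for one such depth alone can improve on Theorem 2 by at most a constant factor.

**Remark 1.** For position weights $\gamma_1\ge\dots\ge\gamma_m\ge\gamma_{m+1}=0$, the weighted regret against the best fixed list is $\sum_k(\gamma_k-\gamma_{k+1})\mathcal R_k(T)$. Theorem 2 bounds it by $O\big(\sqrt T\sum_\theta\gamma_\theta\sqrt{d/m+\log(m/\theta)}\big)$, although the policy does not know the weights.

### 3.2 Regret Decomposition

Fix $k$. Write $p(\lambda,r)=p^{(k)}(\lambda,r;[d])$ and $q(\lambda)=\mathbb E_r[p(\lambda,r)]$, where $r$ has i.i.d. coordinates with law $F$.

**Lemma 6.** FTPL with Algorithm 1 satisfies

$$\mathcal R_k(T)\le\sum_{t=1}^T\mathbb E\big\langle\hat\ell_t,\,q(\lambda_t)-q(\lambda_t+\eta_t\hat\ell_t)\big\rangle+\frac{\frac{\alpha}{\alpha-1}\kappa m(d/m)^{1/\alpha}+kb\sqrt\Lambda}{\eta_T}+2\kappa\sqrt{mdT}.$$

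We call these the stability, penalty and truncation terms. The proof is in Section 6.

## 4 Stability of the Shares

The difficulty is that $q$ concerns depth $k$, whereas the variance of $\hat\ell_t$ is governed by selection at depth $m$. This section states the lemmas that relate the two. They are proved in Section 7.

### 4.1 General Tools for Analysis

Let $A$ be the set of the $m$ best scores under $(\lambda,r)$, and let $p=p(\lambda,r)$. Define

$$\phi_i(\lambda)=\mathbb P[i\in A],\qquad J_i(\lambda)=\mathbb E\Big[\frac{\mathbb 1[i\in A]}{r_i}\Big],\qquad Y_i(\lambda)=\mathbb E\big[p_i\mathbb 1[p_i>\kappa]\big].$$

The first two are the quantities studied by Chen and Honda (2025), and $w_{t,i}=\phi_i(\lambda_t)$. Let $\sigma_i$ be the rank of $\lambda_i$ in increasing order, with ties broken arbitrarily.

### 4.2 Important Lemmas

**Lemma 7.** For every $\delta\in[0,\infty)^d$,

$$q_i(\lambda)-q_i(\lambda+\delta)\le\delta_i\Big((\alpha+1)\kappa J_i(\lambda)+\frac{2\sqrt\Lambda}{b}Y_i(\lambda)\Big).$$

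**Lemma 8.** It holds that $J_i(\lambda)/\phi_i(\lambda)\le(12m/\sigma_i)^{1/\alpha}$.

**Lemma 9.** It holds that $\sum_iY_i(\lambda)/\phi_i(\lambda)\le18k$.

Lemma 9 says that the arms receiving more than the flat share cost as little as under full information, up to a constant. This is why the logarithm in Theorem 2 is not multiplied by $d/m$.

*Proof of Theorem 2.* By (1) and Lemmas 7–9, round $t$ contributes at most

$$2\eta_t\Big((\alpha+1)\kappa\frac{\alpha}{\alpha-1}(12m)^{1/\alpha}d^{1-1/\alpha}+\frac{36k\sqrt\Lambda}{b}\Big)$$

to the stability term. Since $\sum_{t\le T}\eta_t\le2\eta_1\sqrt T$ and $b=12\eta_1$, the stability term is at most

$$\frac{\alpha}{\alpha-1}4(\alpha+1)12^{1/\alpha}c\,\kappa\sqrt{mdT}+12k\sqrt{T\Lambda}.$$

The penalty term equals $\frac{\alpha}{(\alpha-1)c}\kappa\sqrt{mdT}+12k\sqrt{T\Lambda}$. Lemma 6 completes the proof. ∎

## 5 Bounded Regret in the Stochastic Setting

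Assume the hypotheses of Theorem 3. Choose $\rho$ with $\frac12<\rho<\frac\alpha2\wedge\frac{\alpha}{2(\alpha-1)}$, and set $\beta=\frac12+\frac\rho\alpha$ and $s_t=t^\beta$. Then

$$\rho<\beta<1,\qquad \eta_ts_t=\eta_1t^{\rho/\alpha}.$$

In this section, constants and the meaning of "large $t$" depend only on $d,m,\alpha,c,\Delta$. We first show that the estimated losses separate the best $k$ arms from the rest.

**Lemma 10.** Let $G_t=\min_{j>k}\hat L_{t,j}-\max_{i\le k}\hat L_{t,i}$. Then $\sum_t\mathbb P[G_t\le s_t]$ is bounded by a constant.

*Proof.* We run an auxiliary regularized leader on the estimates of FTPL. Let $P_k=\{v\in[0,1]^d:\sum_iv_i=k\}$, let $a^*$ be the indicator of $[k]$, and let $H$ be the binary entropy. Define

$$V(L,s)=\max_{v\in P_k}\Big\{s\sum_iH(v_i)-\langle L,v-a^*\rangle\Big\}\ge0.$$

The maximizer at $(\hat L_t,s_t)$ has the form $v_i=1/(1+e^{\zeta_i})$, where $\zeta_i=(\hat L_{t,i}-z)/s_t$ for some $z$. Put

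$$\varepsilon_t=\sum_{j>k}v_j=\sum_{i\le k}(1-v_i),\qquad u_i=v_i\wedge(1-v_i).$$

Then $\langle\mu,v-a^*\rangle\ge\Delta\varepsilon_t$, $\sum_iu_i\le2\varepsilon_t$ and $u_i\le e^{-|\zeta_i|}\le 2u_i$.

*Selection probabilities.* At most $k$ arms have $\zeta_j<-\log k$, since each of them has $v_j>k/(k+1)$. As $k<m$, arm $i$ is selected whenever

$$r_{t,i}>\max_{j\ne i}r_{t,j}+\eta_ts_t\big((\zeta_i)_++\log k\big).$$

Lemma 11(b) therefore gives

$$\frac1{w_{t,i}s_t}\le C_1t^{\rho-\beta}\big(1+(\zeta_i)_+\big)^\alpha.\tag{3}$$

*Change of the losses.* By Lagrangian duality,

$$V(L,s_t)\le s_t\sum_i\log\big(1+e^{(z-L_i)/s_t}\big)-kz+\langle L,a^*\rangle$$

for all $L$, with equality at $\hat L_t$. With $y_i=\hat\ell_{t,i}/s_t$, it follows that

$$V(\hat L_{t+1},s_t)-V(\hat L_t,s_t)\le-\langle\hat\ell_t,v-a^*\rangle+s_t\sum_iD_i,$$

where

$$D_i=\log(1-v_i+v_ie^{-y_i})+v_iy_i=\log\big(v_i+(1-v_i)e^{y_i}\big)-(1-v_i)y_i .$$

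The two expressions give $D_i\le v_iy_i^2/2$ and $D_i\le(1-v_i)(e^{y_i}-1-y_i)$.

If $\zeta_i\ge0$, the first bound and (1) give $s_t\mathbb E_t[D_i]\le u_i/(w_{t,i}s_t)$. If $\zeta_i<0$, then (3) gives $w_{t,i}s_t\ge2$ for large $t$, and the second bound and (1) give

$$s_t\mathbb E_t[D_i]\le u_i\sum_{n\ge2}(w_{t,i}s_t)^{1-n}\le\frac{2u_i}{w_{t,i}s_t}.$$

*Change of the scale.* Using $v$ as a candidate at scale $s_{t-1}$ gives

$$V(\hat L_t,s_t)-V(\hat L_t,s_{t-1})\le(s_t-s_{t-1})\sum_iH(v_i).$$

Here $s_t-s_{t-1}\le t^{\beta-1}$ and $H(v_i)=\log(1+e^{-|\zeta_i|})+|\zeta_i|u_i\le(2+|\zeta_i|)u_i$.

*Summation.* Let $\gamma=(\beta-\rho)\wedge(1-\beta)>0$. For large $t$, the preceding bounds yield

$$\mathbb E\big[V(\hat L_{t+1},s_t)-V(\hat L_t,s_{t-1})\big]\le\mathbb E\Big[-\Delta\varepsilon_t+C_2t^{-\gamma}\sum_iu_i(1+|\zeta_i|)^\alpha\Big].$$

The arms with $(1+|\zeta_i|)^\alpha\le t^{\gamma/2}$ contribute at most $2C_2t^{-\gamma/2}\varepsilon_t$, which is at most $\Delta\varepsilon_t/2$ for large $t$. The other arms contribute at most

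$$C_2d\,\sup\{e^{-y}(1+y)^\alpha:\ y\ge0,\ (1+y)^\alpha>t^{\gamma/2}\},$$

which is summable in $t$. Moreover, $V\ge0$ and $\mathbb E[V(\hat L_t,s_{t-1})]\le ds_{t-1}+kt$. Telescoping from a large constant time therefore bounds $\sum_t\mathbb E[\varepsilon_t]$ by a constant.

Finally, suppose $G_t\le s_t$. Then some $i\le k$ has $\zeta_i\ge-\frac12$, or some $j>k$ has $\zeta_j\le\frac12$. In either case $\varepsilon_t\ge1/(1+e^{1/2})>1/3$. ∎

*Proof of Theorem 3.* Since $\rho>1/2$, we have $\eta_ts_t\ge\bar r_t+b\sqrt\Lambda$ for large $t$. Consider such a round with $G_t>s_t$.

Suppose first that $[k]\subset A_t$. If an arm $j>k$ had a positive share at depth $k$, the level would satisfy

$$z\le\bar r_t-\lambda_{t,j}<-\lambda_{t,i}-b\sqrt\Lambda\qquad\text{for all }i\le k.$$

Every arm in $[k]$ would then have share $1$, and the total would exceed $k$. Hence the first $k$ positions hold exactly the arms in $[k]$.

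Suppose next that some $i\le k$ is missing from $A_t$. Then at least $m-k+1\ge2$ arms $j>k$ outscore $i$, and each of them has $r_{t,j}>\eta_ts_t$. This has probability at most $d^2(\eta_ts_t)^{-2\alpha}=O(t^{-2\rho})$.

The regret of round $t$ is thus at most $k\,\mathbb P[G_t\le s_t]+O(t^{-2\rho})$. This is summable by Lemma 10 and $2\rho>1$. ∎

## 6 Proofs for Regret Decomposition

*Proof of Lemma 1.* (a) At a point defining $p^{(k)}$, we have $\sum_i(\frac1k\wedge\frac{2h_i}m)=1$, and hence $\sum_i(\frac1{k+1}\wedge\frac{2h_i}m)\le1$. So $p^{(k+1)}$ is defined at the same point or a later one, and (2) gives the claim.

(b) Let $\mathcal B=[d]$. If an arm outside $A$ had a positive share, every arm in $A$ would have share at least $\kappa$. The total would then exceed $m\kappa\ge k$. So the shares vanish outside $A$, and the same point $(z,\xi)$ works for $\mathcal B=A$.

(c) Let $i$ be the lowered coordinate, and evaluate the new shares at the point defining $p$. Call the result $p^\circ$. Only $h_i$ can change. It can only decrease, and it changes only if $z>-\lambda_i$, in which case $h_i\le1$. Thus $p^\circ\le p$ and $k-\kappa\le\sum_jp_j^\circ\le k$. By monotonicity $\tilde p\ge p^\circ$, so

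$$\sum_j(\tilde p_j-p_j)_+\le\sum_j(\tilde p_j-p^\circ_j)\le\kappa.\qquad∎$$

*Proof of Lemma 6.* By Lemma 1(b) and repeated use of Lemma 1(c),

$$\big\langle\ell_t,p^{(k)}(\lambda_t,\tilde r_t;A_t)\big\rangle\le\langle\ell_t,p(\lambda_t,r_t)\rangle+\kappa\,\big|\{i:r_{t,i}>\bar r_t\}\big|$$

almost surely. The last count has mean at most $d\bar r_t^{-\alpha}=\sqrt{md/t}$. Let $a^*$ be the indicator of an optimal $k$-set. By (1),

$$\mathcal R_k(T)\le\sum_{t=1}^T\mathbb E\langle\hat\ell_t,q(\lambda_t)-a^*\rangle+2\kappa\sqrt{mdT}.\tag{4}$$

Draw one perturbation vector $r$ independently of everything else, and define

$$\Psi(p)=\sum_i\Psi_i(p_i),\qquad\Psi_i(p_i)=r_i(p_i\wedge\kappa)-b\int_\kappa^{p_i\vee\kappa}\sqrt{\log(y/\kappa)}\,dy.$$

Each $\Psi_i$ is concave. Comparing its derivative with $\lambda_i+z$ shows that the share (2) maximizes $\Psi_i(p_i)-(\lambda_i+z)p_i$ over $[0,1]$. Hence $p(\lambda,r)$ maximizes $\Psi(p)-\langle\lambda,p\rangle$ over $P_k=\{p\in[0,1]^d:\sum_ip_i=k\}$.

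Put $p_t=p(\eta_t\hat L_t,r)$, $p_t^+=p(\eta_t\hat L_{t+1},r)$, $1/\eta_0=0$ and

$$W_t(L)=\max_{p\in P_k}\Big\{\frac{\Psi(p)-\Psi(a^*)}{\eta_t}-\langle L,p-a^*\rangle\Big\}\ge0.$$

Evaluating at the maximizers $p_t^+$ and $p_t$, respectively, gives

$$W_t(\hat L_{t+1})\le W_t(\hat L_t)-\langle\hat\ell_t,p_t^+-a^*\rangle,$$

$$W_t(\hat L_t)\le W_{t-1}(\hat L_t)+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\big(\Psi(p_t)-\Psi(a^*)\big).$$

Let $S$ be the sum of the $m$ largest coordinates of $r$. By Lemma 1(b), $p_t$ almost surely has at most $m$ nonzero coordinates, so $\Psi(p_t)\le\kappa S$. Also $\Psi(a^*)\ge-kb\sqrt\Lambda$. Since $W_0(0)=0$, summing over $t$ gives

$$\sum_{t=1}^T\langle\hat\ell_t,p_t-a^*\rangle\le\sum_{t=1}^T\langle\hat\ell_t,p_t-p_t^+\rangle+\frac{\kappa S+kb\sqrt\Lambda}{\eta_T}.$$

Take expectations, apply Lemma 11(a), and substitute into (4). ∎

## 7 Analysis on Stability Term

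### 7.1 Proof of Lemma 7

Let $p=p(\lambda,r)$ and $p'=p(\lambda+\delta,r)$, with levels $z$ and $z'$. Almost surely, the scores are distinct in both cases. Define $\chi(y)=1\wedge\kappa\exp(y_+^2)$, so that an arm with $x_j>z$ has $p_j=\chi((-\lambda_j-z)/b)$. Since $p_i=(p_i\wedge\kappa)+(p_i\vee\kappa)-\kappa$, we can treat the two parts separately.

**The part below $\kappa$.** Fix $(r_j)_{j\ne i}$ and define

$$Q(y;\lambda)=\sum_{j\ne i}\mathbb 1[r_j-\lambda_j>y]\,\chi\Big(\frac{-\lambda_j-y}{b}\Big),\qquad\psi(y;\lambda)=\big(k-Q(y;\lambda)\big)_+\wedge\kappa .$$

Then $p_i\wedge\kappa=\psi(x_i;\lambda)$, as the following three cases show.

- If $x_i>z$, then $p_i\ge\kappa$ and $Q(x_i;\lambda)\le k-p_i\le k-\kappa$.
- If $x_i=z$, then $p_i\le\kappa$ and $Q(x_i;\lambda)=k-p_i$.
- If $x_i<z$, then $p_i=0$ and $Q(x_i;\lambda)\ge k$.

The function $\psi$ is nondecreasing in $y$ and in each $\lambda_j$. Hence $p_i'\wedge\kappa\ge\psi(x_i-\delta_i;\lambda)$.

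For $v\in(0,\kappa)$, let $\theta_v=\lambda_i+\inf\{y:\psi(y;\lambda)>v\}$. Integrating over $r_i$ and using Lemma 11(c), we obtain

$$\mathbb E_{r_i}\big[(p_i\wedge\kappa)-(p_i'\wedge\kappa)\big]\le\int_0^\kappa\mathbb P_{r_i}[\theta_v\le r_i\le\theta_v+\delta_i]\,dv\le(\alpha+1)\delta_i\int_0^\kappa\mathbb E_{r_i}\Big[\frac{\mathbb 1[r_i>\theta_v]}{r_i}\Big]dv.$$

If $r_i>\theta_v$, then $p_i>0$, and so $i\in A$ by Lemma 1(b). Averaging over the other coordinates bounds this part by $(\alpha+1)\kappa\delta_iJ_i(\lambda)$.

**The part above $\kappa$.** If $z'>z$, then $p'\le p$ coordinatewise by (2). The two vectors have the same sum, so $p'=p$ and this part vanishes.

Now let $z'\le z$. The identity $p_i\vee\kappa=\chi((-\lambda_i-z)/b)$ holds for every arm, because both sides equal $\kappa$ when $x_i\le z$. Applying it to $p'$ gives $p_i'\vee\kappa\ge\chi((-\lambda_i-\delta_i-z)/b)$.

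The function $\log\chi(y)=0\wedge(y_+^2-\Lambda)$ is $2\sqrt\Lambda$-Lipschitz. Therefore

$$(p_i\vee\kappa)-(p_i'\vee\kappa)\le\mathbb 1[p_i>\kappa]\,p_i\big(1-e^{-2\sqrt\Lambda\delta_i/b}\big)\le\frac{2\sqrt\Lambda\,\delta_i}{b}\,p_i\mathbb 1[p_i>\kappa].$$

Taking expectations and adding the two parts proves the lemma. ∎

### 7.2 Proof of Lemma 8

Write $\sigma=\sigma_i$ and $U=1-F(r_i)$. The function $g(u)=\mathbb P[i\in A\mid U=u]$ is nonincreasing, and $\int_0^1g=\phi_i$. We first show that

$$\mathbb E[U\mid i\in A]\le6m/\sigma.\tag{5}$$

We may assume $\sigma>6m$. Take $u'<u$, with corresponding values $y'>y$ of $r_i$. Say that arm $j\ne i$ *beats* $y$ if $r_j-\lambda_j>y-\lambda_i$.

Condition on the set of arms that beat $y'$. These arms also beat $y$. Each remaining arm with $e_j=\lambda_i-\lambda_j\ge0$ beats $y$ independently, with probability

$$1-\frac{F(y-e_j)}{F(y'-e_j)}\ge1-\frac{F(y)}{F(y')}\ge u-u'.$$

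The first inequality holds because $F$ is log-concave. At least $\sigma-1$ arms $j\ne i$ have $e_j\ge0$, so

$$g(u)\le g(u')\,\mathbb P\big[\mathrm{Bin}(\sigma-1,u-u')\le m-1\big]=g(u')\,\mathbb P[Z>u-u'],$$

where $Z$ is the $m$-th smallest of $\sigma-1$ independent uniform variables. Its second moment is $\frac{m(m+1)}{\sigma(\sigma+1)}\le2m^2/\sigma^2$.

Take $u'=m/\sigma$. Since $g(u')\le\phi_i/u'$, we get

$$\int_0^1ug(u)\,du\le2u'\phi_i+\frac{\phi_i}{u'}\int_{2u'}^1u\,\mathbb P[Z>u/2]\,du\le\phi_i\Big(2u'+\frac{2\mathbb E[Z^2]}{u'}\Big)\le\frac{6m}\sigma\phi_i .$$

This proves (5).

For the Pareto distribution $r_i^{-\alpha}=U$, and for the Fréchet distribution $r_i^{-\alpha}=-\log(1-U)$. Given $i\in A$, the variable $U$ has a nonincreasing density, so its law is a mixture of uniform laws on intervals $[0,a]$ with $a\le1$. Under each such law,

$$\mathbb E[-\log(1-U)]=\sum_{n\ge1}\frac{a^n}{n(n+1)}\le a=2\mathbb E[U].$$

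Hence $\mathbb E[r_i^{-\alpha}\mid i\in A]\le12m/\sigma$ for both distributions. Since $J_i/\phi_i=\mathbb E[1/r_i\mid i\in A]$, Jensen's inequality completes the proof. ∎

### 7.3 Proof of Lemma 9

If $\kappa=1$, every $Y_i$ vanishes. So assume $\kappa=2k/m<1$, which forces $m\ge3$. Let

$$N_i=\big|\{j\ne i:x_j>-\lambda_i\}\big|.$$

This is a sum of independent Bernoulli variables, and it has three properties.

1. $N_i\ge\sigma_i-1$, because the perturbations are positive.
2. $N_i\le m-1$ implies $i\in A$, because $x_i>-\lambda_i$.
3. $p_i>\kappa$ implies $N_i+1<m/2$. Indeed, in this case $z<-\lambda_i$, so each arm counted by $N_i$ has share at least $\kappa$. Thus $(N_i+1)\kappa<k$.

Since $\sum_iY_i\le k$, the arms with $\phi_i\ge1/2$ contribute at most $2k$ to the sum.

By properties 1 and 3, fewer than $m/2$ arms have $Y_i>0$. If such an arm has $\phi_i<1/2$, then properties 2 and 3 give $0<\mathbb P[N_i\le m-1]<1/2$. By Lemma 12,

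$$\frac{Y_i}{\phi_i}\le\frac{\mathbb P[N_i\le m/2]}{\mathbb P[N_i\le m-1]}\le\frac{32}m.$$

The sum is therefore at most $2k+16\le18k$. ∎

## 8 Technical Lemmas

**Lemma 11.** Let $r_1,\dots,r_d$ be i.i.d. with either of the two laws.

(a) The sum of the $m$ largest has mean at most $\frac{\alpha}{\alpha-1}m(d/m)^{1/\alpha}$.

(b) For $y\ge0$, $\ \mathbb P[r_i>\max_{j\ne i}r_j+y]\ge\frac14\big((2d)^{1/\alpha}+y\big)^{-\alpha}$.

(c) For all $\theta$ and all $\delta\ge0$, $\ \mathbb P[\theta\le r_i\le\theta+\delta]\le(\alpha+1)\delta\,\mathbb E\big[\mathbb 1[r_i>\theta]/r_i\big]$.

*Proof.* Both laws satisfy $1-F(y)\le y^{-\alpha}$ for $y>0$, and $1-F(y)\ge y^{-\alpha}/2$ for $y\ge1$.

(a) The sum is at most $my+\sum_i(r_i-y)_+$, whose mean is at most $my+dy^{1-\alpha}/(\alpha-1)$. Take $y=(d/m)^{1/\alpha}$.

(b) By the union bound, $\max_{j\ne i}r_j\le(2d)^{1/\alpha}$ with probability at least $1/2$. Multiply by the probability that $r_i>(2d)^{1/\alpha}+y$.

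(c) In the interior of the support, $-f'(y)\le(\alpha+1)f(y)/y$. Hence $f(y)\le(\alpha+1)\int_y^\infty f(s)s^{-1}\,ds$ there. For $y\ge\theta$, the right side is at most $(\alpha+1)\mathbb E[\mathbb 1[r_i>\theta]/r_i]$. ∎

**Lemma 12.** Let $m\ge2$, and let $N$ be a finite sum of independent Bernoulli variables with $0<\mathbb P[N\le m-1]<1/2$. Then $\mathbb P[N\le m/2\mid N\le m-1]\le32/m$.

*Proof.* For $\tau\in(0,1]$, define $\mathbb P_\tau[N=n]\propto\tau^n\mathbb P[N=n]$. This is again the law of a sum of independent Bernoulli variables. As $\tau\to0$, $\mathbb P_\tau[N\le m-1]\to1$, so we can choose $\tau$ with $\mathbb P_\tau[N\le m-1]=1/2$. Since $\tau^n$ is nonincreasing in $n$,

$$\mathbb P[N\le m/2\mid N\le m-1]\le\mathbb P_\tau[N\le m/2\mid N\le m-1]=2\,\mathbb P_\tau[N\le m/2].$$

Let $v$ be the variance of $N$ under $\mathbb P_\tau$. The variance is at most the mean, and the mean lies within $\sqrt v$ of the median $m-1$. Thus $v\le m-1+(v+1)/2$, which gives $v\le2m$.

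With an independent copy $N'$, we also have

$$v=\tfrac12\mathbb E_\tau(N-N')^2\ge\mathbb P_\tau[N\le m/2]\,\mathbb P_\tau[N'\ge m]\,\frac{m^2}4=\frac{m^2}8\,\mathbb P_\tau[N\le m/2].$$

Hence $\mathbb P_\tau[N\le m/2]\le16/m$. ∎

## 9 Failure of the Score Order and the Minimax Lower Bound

### 9.1 Proof of Theorem 4

(a) Let all losses be $0$ before round $t_0=\lceil T/2\rceil$. From then on, let the arms in $[k]$ have loss $0$ and the others loss $1$. Define

$$\Phi(\lambda)=\mathbb E\Big[\max_{|S|=k}\sum_{i\in S}(r_i-\lambda_i)\Big]-k\,\mathbb E[r_1].$$

On nonnegative vectors that vanish on $[k]$, $\Phi$ is nonnegative and nonincreasing. By dominated convergence, it tends to $0$ as $\min_{j>k}\lambda_j\to\infty$.

Let $q^\circ_i(\lambda)$ be the probability that arm $i$ has one of the $k$ best scores. Keeping the maximizing set fixed shows that $\Phi(\lambda+\delta)\ge\Phi(\lambda)-\langle\delta,q^\circ(\lambda)\rangle$. Since $\eta_{t+1}\le\eta_t$,

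$$\frac{\Phi(\lambda_{t+1})}{\eta_{t+1}}\ge\frac{\Phi(\eta_t\hat L_{t+1})}{\eta_t}\ge\frac{\Phi(\lambda_t)}{\eta_t}-\langle\hat\ell_t,q^\circ(\lambda_t)\rangle .$$

Summing from $t_0$ to $T$ and using (1) gives

$$\mathcal R_k(T)\ge\frac{\Phi(0)}{\eta_{t_0}}-\frac{\mathbb E[\Phi(\lambda_{T+1})]}{\eta_{T+1}}.\tag{6}$$

Fix $B>0$ and $j>k$. Call a round $t\in[t_0,T]$ *low* if $\eta_{T+1}\hat L_{t,j}\le B$. In a low round $\lambda_{t,j}\le2B$, so Lemma 11(b) bounds $w_{t,j}$ below by a positive constant independent of $T$. Each selection of $j$ adds at least $1$ to its estimated loss. Hence the expected number of low rounds is $O(\sqrt T)$.

If $\lambda_{T+1,j}\le B$, then all rounds in $[t_0,T]$ are low. This event therefore has probability $O(T^{-1/2})$. As $B$ is arbitrary and $\Phi\le\Phi(0)$, we conclude that $\mathbb E[\Phi(\lambda_{T+1})]\to0$. By (6),

$$\liminf_{T\to\infty}\frac{\mathcal R_k(T)}{\sqrt T}\ge\frac{\Phi(0)}{\sqrt2\,\eta_1}.$$

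Let $E_n$ be the expected maximum of $n$ perturbations. It is strictly increasing in $n$. It equals $\Gamma(1-1/\alpha)n^{1/\alpha}$ for the Fréchet law, and it is at least this for the stochastically larger Pareto law. So there is $c_\alpha>0$ with $E_n-E_1\ge c_\alpha n^{1/\alpha}$ for all $n\ge2$.

Taking the best arm in each of $k$ disjoint groups of size $\lfloor d/k\rfloor$ gives $\Phi(0)\ge c_\alpha k\,(d/(2k))^{1/\alpha}$. Substituting the value of $\eta_1$ proves (a).

(b) By Lemma 11(b), Jensen's inequality and $\mathbb E[\hat L_{t,d}]\le t$, arm $d$ has the best score with probability at least

$$\tfrac14\big((2d)^{1/\alpha}+\eta_1\sqrt t\big)^{-\alpha}.$$

This is $\Omega(1/t)$ when $\alpha\le2$. Each such round costs at least $\mu_{k+1}-\mu_k$ in expectation, and no round has negative expected regret. ∎

### 9.2 Proof of Theorem 5

It suffices to prove lower bounds of order $k\sqrt{dT/m}$ and $k\sqrt{T\log(m/k)}$ separately.

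**The term $k\sqrt{dT/m}$.** Put

$$n_0=\lfloor d/k\rfloor\ge2,\qquad n=\lceil400mT/d\rceil,\qquad a=\lceil40\sqrt n\rceil,\qquad\epsilon=\frac1{8a}.$$

Make each arm *good* independently with probability $1/n_0$. The losses are independent Bernoulli variables, with mean $\frac12-\epsilon$ for good arms and $\frac12$ for the others.

*Flag* an arm as soon as it has been observed $n$ times, or its observed zeros outnumber its observed ones by $a$. At most $mT/n\le d/400$ arms are flagged in the first way. Over $n$ observations, the drift of the difference is at most $2\epsilon n\le a/2$. By Kolmogorov's inequality, an arm is therefore flagged in the second way with probability at most $4n/a^2\le1/400$. The expected number of flagged arms is at most $d/200$.

The posterior factorizes over the arms. Up to and including the time an arm is flagged, its likelihood ratio is at most $e^{2\epsilon a}=e^{1/4}$. Its posterior probability of being good is then at most $\frac9{16}\wedge\frac{e^{1/4}}{n_0}$. Since $d/n_0\le2k$, the expected number of arms that are both good and flagged is at most $0.013k$. So in every round, the first $k$ positions contain at most $(9/16+0.013)k$ good arms in expectation.

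Each of $k$ disjoint groups of $n_0$ arms contains a good arm with probability at least $1-1/e$. The regret averaged over the prior is thus at least

$$\Big(1-\frac1e-\frac9{16}-0.013\Big)k\epsilon T\ge\frac{k\epsilon T}{20}.$$

Since $T\ge d/m$, this is $\Omega(k\sqrt{dT/m})$.

**The term $k\sqrt{T\log(m/k)}$.** Draw all losses as independent fair bits, so that the learner's expected loss is $kT/2$. Let $v=\lfloor\log_2(d/k)\rfloor\ge1$. Form $k$ disjoint groups of $2^v$ arms and $v$ disjoint blocks of $n=\lfloor T/v\rfloor\ge T/(2v)$ rounds. In each group, hold a knockout tournament whose $j$-th stage is decided by the total loss in block $j$.

Let $X$ be a sum of $2n$ independent signs. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{2n/3}.$$

The winner of a match therefore has expected block loss $n/2-\mathbb E|X|/4\le n/2-\sqrt n/5$. The blocks are independent, so the $k$ champions have expected total loss at most $kT/2-kv\sqrt n/5$.

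Some fixed loss sequence thus gives regret at least $k\sqrt{Tv/2}/5$. Finally, $v\ge\frac12\log(m/k)$. ∎
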